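# A Dichotomy for Learning Linear Ranking Functions for Breadth-First Beam Search under Monotone Margin Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a linear ranking function for breadth-first beam search is NP-hard in general, but a Perceptron succeeds under certain notions of margin. We determine exactly which notions permit efficient learning, among all symmetric, monotone conditions on the scores in each candidate set that guarantee success at a given width $b$. Suppose the condition forces the mean target score to be at least the mean of the $b$ best non-target scores. Then a solution for any dead-end free training set satisfying it can be found in polynomial time, even in exponentially large search spaces and however small the margin. For every other fixed condition and width, the problem is NP-hard. For a beam margin $(b',\delta_1,\delta_2)$, Xu and Fern proved convergence when $b>b^*=(1+\delta_2/\delta_1)b'$. Among widths $b>b'$, we obtain polynomial time for $b\ge b^*$ and NP-hardness for $b<b^*$. We also complete their classification of the consistency problem.

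## 1. Introduction

Beam search keeps only the $b$ best nodes at each step, so its success depends on how nodes are ranked. Daumé III and Marcu (2005) and Xu et al. (2007) learned linear ranking functions from example solution paths by Perceptron updates, for structured prediction and planning respectively.

Xu and Fern (2007) gave two kinds of results for this problem (see also Xu et al., 2009). They showed that deciding whether a consistent weight vector exists is in NP, with two tractable and three NP-complete subclasses. They also introduced notions of margin under which the Perceptron algorithm LaSO-BR converges. Their most general such result, Theorem 9, lets $b'$ nodes at each depth beat the targets by up to $\delta_2$, provided the rest trail by $\delta_1$. For a unit weight vector with this property and feature diameter $R$, it bounds the number of updates by
$$(R/\delta_1)^2(1-b^*/b)^{-2}\qquad\text{when } b>b^*=(1+\delta_2/\delta_1)b'.$$
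Later work analyzed other updates for inexact search (Huang et al., 2012) and no-regret training of beam policies (Negrinho et al., 2018). These results do not say whether a weaker margin, or a narrower beam, would suffice for some other efficient learner.

This paper answers that question for every margin notion that is a symmetric, monotone condition on candidate scores. The answer depends on the sign of one number, the worst-case *average margin*. If it is positive, LaSO-BR converges. If it is nonnegative, a different algorithm runs in polynomial time, although LaSO-BR can fail at zero. If it is negative, finding a consistent linear ranking function is NP-hard.

The closest earlier results of this form concern constraint satisfaction. Austrin et al. (2017) showed that satisfying a CNF formula is easy when some assignment makes half the literals of each clause true, and NP-hard for smaller fractions. With literals read as nodes, this already gives our hardness result for beam margins with $\delta_1=\delta_2$. Brandts et al. (2021) found similar thresholds over larger finite domains, and Bodirsky et al. (2012) related tractability to convexity for real constraints without a promise. For a single target, the average margin is the quantity behind the top-$k$ hinge loss of Lapin et al. (2015).

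We first prove the dichotomy and use it to classify all subclasses of the consistency problem. We then treat online updates and ambiguous training data.

## 2. Problem Setup

We use the model of Xu and Fern (2007). A *search space* consists of an initial node $I$, a successor function, a feature function $f$ with values in $\mathbb R^m$, and a fixed order for breaking ties. A weight vector $w$ ranks nodes by the *score* $w\cdot f(v)$. Breadth-first beam search of width $b$ starts from $B_0=\{I\}$. At depth $j$ the candidates are the children of $B_{j-1}$, and $B_j$ consists of the $b$ highest ranked candidates, or all of them if there are fewer.

A training instance is a search space with listed target sets $P_0=\{I\},P_1,\dots,P_d$. A vector *solves* it if $B_j\cap P_j\neq\emptyset$ for all $j$. A *solution* solves every instance, and *consistency* asks whether a solution exists. We write $n$ for the number of instances, $c$ for the largest number of children, and $t$ for the largest size of a target set. The number $R$ bounds $\|f(v)-f(v')\|$ within each instance.

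Except in Section 3.3, training sets are *dead-end free*: every node of $P_j$ with $j<d$ has a child in $P_{j+1}$.

Search spaces may be exponentially large. We assume that $b$ and the length of node names are polynomial in the input size, that features are rational, and that successors, features and tie-breaking are computable in polynomial time.

The following sets include all candidate sets on which a search can lose its targets.

**Definition 1 (Contested Set).** Let $1\le j\le d$. Let $B$ be a set of nodes reachable in $j-1$ steps that meets $P_{j-1}$, with $|B|\le b$ or $B\subseteq P_{j-1}$. The set $C$ of children of $B$ is *contested* if it has at least $b$ nodes outside $P_j$.

The option $B\subseteq P_{j-1}$ covers the beams from which LaSO-BR restarts. By dead-end freeness, a contested set contains a target. The *pattern* of $w$ on $C$ is the pair $(x,y)$, where $x$ lists the scores of the targets in $C$ and $y$ lists the other scores. Write $y_{(r)}$ for the $r$-th largest entry of $y$, and put
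$$\operatorname{gap}_b(x,y)=\operatorname{mean}(x)-\frac{y_{(1)}+\dots+y_{(b)}}{b}.$$

**Definition 2 (Average Margin).** The *average margin* of $w$ is the least gap of its patterns on contested sets. The vector $w$ is *safe* if it ranks a target among the top $b$ nodes of every contested set.

A safe vector is a solution. We next formalize what we mean by a notion of margin.

**Definition 3 (Margin Condition).** A *margin condition* is a set $M$ of patterns, of any lengths, that is closed under reordering $x$, reordering $y$, raising entries of $x$, and lowering entries of $y$. A vector *satisfies* $M$ if its patterns on all contested sets lie in $M$. Consider the patterns of $M$ with at least $b$ non-targets. We call $M$ *sound at width $b$* if all of them have $\max x>y_{(b)}$, and we let $\gamma_b(M)$ be the infimum of their gaps.

Empty minima and infima are $+\infty$. A vector that satisfies a sound condition is safe and has average margin at least $\gamma_b(M)$. We do not require $M$ to be convex, closed or computable. Section 5 shows how the level and beam margins fit this definition. The search margin of Daumé III and Marcu does not fit it, because it refers only to the trajectory of $w$ itself.

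## 3. Computational Complexity

### 3.1. Nonnegative Average Margin

A *search error* is a step from a beam as in Definition 1 to a beam $B$ with no target. Its candidate set is then contested and $|B|=b$. With $T$ the set of target candidates, the *update vector* of the error is
$$u=\frac1{|T|}\sum_{v\in T}f(v)-\frac1b\sum_{v\in B}f(v).$$

**Lemma 1.** *Suppose $w$ makes a search error with update vector $u$, and $w^*$ has average margin at least $\gamma$. Then $w\cdot u\le0$ and $w^*\cdot u\ge\gamma$. If $w^*$ is safe and $w\cdot u=0$, then some two nodes of $T\cup B$ have equal scores under $w$ and different scores under $w^*$.*

*Proof.* Under $w$, every node of $B$ scores at least as much as every node of $T$, so $w\cdot u\le0$. Under $w^*$, the mean score of $B$ is at most the mean of the $b$ best non-target scores, so $w^*\cdot u\ge\gamma$.

If $w\cdot u=0$, then all of $T\cup B$ is tied under $w$, so tie-breaking puts all of $B$ ahead of all of $T$. If these nodes were also all tied under $w^*$, then $b$ non-targets would outrank every target under $w^*$, contradicting safety. ∎

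At average margin zero, the constraints $w\cdot u\ge0$ may define a cone with empty interior, and points of that cone need not be solutions. The algorithm in Figure 1 therefore maintains a subspace containing $w^*$ and tries only vectors that have no avoidable ties within it. Avoiding ties by a generic choice of point is an idea also used in linear programming algorithms for promise problems (Brakensiek & Guruswami, 2021).

We use the ellipsoid method in the following form (Grötschel et al., 1988, Section 6.4). Let $Q\subseteq\mathbb R^q$ be defined by inequalities $a\cdot z\ge1$, where each $a$ is an integer vector with $\|a\|_\infty\le H$. Suppose an oracle, given a rational $z$, either confirms $z\in Q$ or returns a violated inequality of this kind. Then a deterministic algorithm outputs a point of $Q$, or reports $Q=\emptyset$, in time polynomial in $q$ and $\log H$.

```
CutAndRestrict(training set, b)
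  Z ← ∅
  repeat                                        // one phase
    L ← {w : w·u = 0 for all u in Z}
    if L = {0} then return 0
    A ← an integer matrix whose q columns form a basis of L
    run the ellipsoid method in R^q;
    for each point z that it queries or outputs:
      w ← A(z + (ε, ε², ..., ε^q))              // ε as in the proof
      run beam search with w on every instance
      if there is no search error then return w
      u ← the update vector of the first error
      a ← Aᵀu with denominators cleared
      answer that z violates a·z ≥ 1
    for the answers a_i, find λ ≥ 0 with Σ λ_i = 1, Σ λ_i a_i = 0
    add to Z one update vector u_i with λ_i > 0
```
*Figure 1.* The algorithm for nonnegative average margin.

**Theorem 1.** *Given a dead-end free training set and a width $b$ for which some safe vector $w^*$ has nonnegative average margin, CutAndRestrict returns a solution in deterministic polynomial time.*

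*Proof.* Initially $w^*\in L$. We show that a phase starting with $w^*\in L$ takes polynomial time, and either returns a solution or lowers $\dim L$ while keeping $w^*\in L$. This suffices. If $L=\{0\}$, then $w^*=0$ and the returned vector is a solution.

*Sizes.* Update vectors are formed from polynomially many features, so their bit lengths have one polynomial bound for all phases. Since $|Z|\le m$, the matrix $A$ can be computed in polynomial time. We can therefore compute an integer $H\ge1$ of polynomial bit length that bounds the absolute values of the entries of every $A^\top u$ and every $A^\top(f(v)-f(v'))$ after denominators are cleared.

*Perturbation.* For a point $z$ with common denominator $D$, take $\varepsilon=1/(3HD)$ and $z'=z+(\varepsilon,\dots,\varepsilon^q)$. Let $a\ne0$ be an integer vector with $\|a\|_\infty\le H$.

- If $a\cdot z\neq0$, then $|a\cdot z|\ge1/D$, while $|a\cdot(z'-z)|\le H\varepsilon/(1-\varepsilon)\le1/(2D)$. So $a\cdot z'$ has the sign of $a\cdot z$.
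- If $a\cdot z=0$, let $r$ be the first nonzero coordinate of $a$. It contributes at least $\varepsilon^r$ in absolute value to $a\cdot(z'-z)$, and the later coordinates contribute at most $\varepsilon^r/2$. So $a\cdot z'\ne0$.

Thus two nodes tied under $w=Az'$ satisfy $A^\top(f(v)-f(v'))=0$, and so are tied under $w^*\in L$. If $w$ makes an error, Lemma 1 now gives $w\cdot u<0$. The answer $a$ is therefore nonzero and has $a\cdot z'<0$, whence $a\cdot z\le0$. So $z$ does violate $a\cdot z\ge1$.

*Progress.* Every initial part of the run is a legitimate run of the ellipsoid method on the polyhedron defined by the answers given so far. The polynomial time bound therefore applies. Suppose the phase returns no solution, and let $Q$ be defined by all its answers. The method cannot have output a point of $Q$, since an output point is cut off by its own answer. Hence $Q=\emptyset$. By Farkas' lemma the multipliers $\lambda_i$ exist, and linear programming finds them.

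Write $w^*=Az^*$. Lemma 1 gives $a_i\cdot z^*\ge0$ for all $i$, and $\sum_i\lambda_i\,a_i\cdot z^*=0$. So $w^*\cdot u_i=0$ whenever $\lambda_i>0$. As $a_i\neq0$, the vector $u_i$ is not orthogonal to $L$. Adding it to $Z$ lowers $\dim L$ and keeps $w^*\in L$. ∎

The algorithm needs no knowledge of the margin. When $b=t=1$, every solution is safe and has nonnegative average margin, so Theorem 1 also extends Theorem 3 of Xu and Fern.

### 3.2. Negative Average Margin

We now show that a single permitted pattern with negative gap makes learning hard.

**Theorem 2.** *Fix a width $b$, a margin condition $M$ sound at width $b$, and a pattern of $M$ with $t$ targets, $k\ge b$ non-targets and negative gap. It is NP-hard to distinguish dead-end free training sets on which some $w^*$ satisfies $M$ from those with no solution at width $b$. This holds for explicitly listed search spaces with target width $t$ and $c=t+k$, in each of the following cases:*

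1. *$d=1$.*
2. *$n=1$.*
3. *$d$ is a constant depending on a fixed $\epsilon\in(0,1)$, and in the negative case no vector solves more than an $\epsilon$ fraction of the instances.*

*Moreover $R=O(1)$, and in the positive case $\|w^*\|^2\le m$.*

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e:[\ell]\to[\ell]$ for each edge $e=(\alpha,\beta)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $\alpha$ to the label of $\beta$. For every $\eta>0$ there is an $\ell$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most an $\eta$ fraction can (Arora et al., 1998; Raz, 1998).

Three standard devices appear below: one weight per vertex and label (Arora et al., 1997), projection of features onto a subspace (Khot & Saket, 2011), and decoding from short lists of heavy labels (Austrin et al., 2017; Barto et al., 2021).

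*Proof.* *Constants.* By raising $x$ and lowering $y$ slightly, we may assume that the given pattern $p=(x,y)$ is rational. Sort $y$ in decreasing order. Let $\bar x$ be the mean of $x$ and $\bar y$ the mean of $y_1,\dots,y_b$, so that $g=\bar y-\bar x>0$. Let $\Delta\ge g$ be the difference between the largest and smallest entries of $p$, and put
$$\theta=\frac{g^2}{9(t+b)\Delta^2}<1.$$
Take Label Cover with $\eta=\epsilon\theta/4$, using $\epsilon=1/2$ in the first two cases. This fixes $\ell$. Put $\kappa=\theta/(2\ell)$.

*Features.* There is a coordinate $\mu_0$, and a coordinate $\mu_{\alpha,i}$ with unit vector $e_{\alpha,i}$ for each vertex $\alpha$ and label $i$. Let $W$ be the subspace given by
$$\sum_i\mu_{\alpha,i}=\mu_0\ \text{ for every vertex }\alpha,\qquad \mu_{\beta,j}=\sum_{i:\,\pi_e(i)=j}\mu_{\alpha,i}\ \text{ for every }e=(\alpha,\beta)\text{ and }j.$$
The orthogonal projection $\Pi$ onto $W$ is rational and computable in polynomial time. For a weight vector $w$, write $\mu=\Pi w$.

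A *test* at a vertex $\alpha$, on either side of the graph, is specified by patterns $p^1,\dots,p^\ell\in M$ of the same shape as $p$. It has $t$ target nodes and $k$ non-target nodes. Node $r$ has feature vector $\Pi\sum_i p^i_r\,e_{\alpha,i}$, so the list of scores under $w$ is
$$\sum_i\mu_{\alpha,i}\,p^i.$$
Ties are broken against targets. The vector $w$ *passes* the test if it ranks a target among the top $b$ nodes.

Let $\mathbf 1_T$ be the indicator vector of the target positions. Each vertex receives the following tests:

- **(A)** the test with $p^i=p+\Delta\mathbf 1_T$ for all $i$;
- **(B)** for each $i$, the test with $p^i=p+(\Delta/\kappa)\mathbf 1_T$ and $p^j=p$ for $j\ne i$;
- **(C)** every test in which each $p^i$ is obtained from $p$ by permuting $x$ and permuting $y_1,\dots,y_b$.

All these patterns lie in $M$. The number of tests per vertex is constant, and the feature norms are bounded by a constant.

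*Satisfiable instances.* Given a labeling that satisfies all edges, let $w^*$ equal $1$ on $\mu_0$ and on the chosen label of each vertex, and $0$ elsewhere. Then $w^*\in W$ and $\|w^*\|^2\le m$. On each test its pattern is one of the $p^i$, and so lies in $M$.

*Unsatisfiable instances.* Fix any $w$, and call a vertex *good* if $w$ passes all its tests. We claim that at most an $\epsilon$ fraction of the edges have two good endpoints.

Let $\alpha$ be good. Tests (A) and (B) have scores of the form $\mu_0p+h\mathbf 1_T$. If $h\le-|\mu_0|\Delta$, then no target scores more than any non-target, and the test fails. Test (A) therefore gives $\Delta\mu_0>-|\mu_0|\Delta$, that is, $\mu_0>0$. Rescale $w$ so that $\mu_0=1$. The tests (B) give $\mu_{\alpha,i}>-\kappa$ for all $i$. Consequently
$$\sum_i|\mu_{\alpha,i}|\le1+2\ell\kappa\le2. \tag{1}$$

Suppose that $\mu_{\alpha,i}<\theta$ for all $i$. Since $\kappa\le\theta$, (1) gives $\sum_i\mu_{\alpha,i}^2\le2\theta$. Choose a test (C) by drawing all the permutations independently and uniformly. Each target score has expectation $\bar x$, and each of the first $b$ non-target scores has expectation $\bar y$. Each has variance at most $2\theta\Delta^2$. By Chebyshev's inequality, the probability that one of these $t+b$ scores deviates from its expectation by $g/2$ or more is at most
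$$(t+b)\,\frac{8\theta\Delta^2}{g^2}=\frac89.$$
So in some test (C), $b$ non-targets score above every target. This contradicts goodness. Hence every good vertex has a label of weight at least $\theta$.

Give each good left vertex such a label. Give each good right vertex $\beta$ a uniformly random label from $\{j:\mu_{\beta,j}\ge\theta/2\}$. This list is nonempty and, by (1), has at most $4/\theta$ elements. Label the other vertices arbitrarily. If $e=(\alpha,\beta)$ has good endpoints and $\alpha$ received label $i$, then
$$\mu_{\beta,\pi_e(i)}\ge\theta-\ell\kappa=\theta/2.$$
So $e$ is satisfied with probability at least $\theta/4$. No labeling satisfies more than an $\epsilon\theta/4$ fraction of the edges, and the claim follows.

*Search spaces.* A *chain* of tests is the following instance. The children of the initial node are the nodes of the first test. Every target of a test has all nodes of the next test as its children, and non-targets have no children. A chain is dead-end free, and its contested sets are exactly its tests. A vector solves it if and only if it passes all of those tests.

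For case 1, make each test a chain. For case 2, put all tests into one chain. For case 3, make one chain per edge, containing the tests of both endpoints. ∎

Together, the two theorems give our main result.

**Theorem 3 (Dichotomy).** *Fix a width $b$ and a margin condition $M$ sound at width $b$. Consider finding a solution at width $b$ for a dead-end free training set on which some vector satisfies $M$. This problem is solvable in polynomial time if $\gamma_b(M)\ge0$, and is NP-hard if $\gamma_b(M)<0$.*

*Proof.* If $\gamma_b(M)\ge0$, the promised vector meets the hypotheses of Theorem 1. Otherwise $M$ has a pattern with negative gap. Running a polynomial-time learner for its time bound and checking its output would then distinguish the two cases of Theorem 2. ∎

Soundness persists as $b$ grows, and $\gamma_b(M)$ is nondecreasing in $b$. Each margin condition thus has one critical width, possibly infinite, that separates its hard sound widths from its tractable ones.

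### 3.3. Subclasses of the Consistency Problem

We now drop all margin assumptions. Besides the five parameters of Xu and Fern, we consider the dimension $m$. In a compactly encoded search space, two features already suffice for hardness.

**Theorem 4.** *For every fixed $b\ge2$, consistency for compactly encoded search spaces is NP-hard with $n=t=1$ and $c=m=2$.*

*Proof.* Let $\varphi$ be a Boolean formula in $N$ variables. Features are zero unless stated otherwise, and ties are broken against targets. The space begins with a tree of branching at most two that has $b$ leaves, all at one depth. From $b-1$ of these leaves, paths continue for $N+1$ steps. One of them, together with its ancestors, is the target path. The other $b-2$ are dummies.

The remaining leaf is the empty string. A binary string $\rho$ of length less than $N$ has children $\rho0$ and $\rho1$, with
$$f(\rho0)=(-2,0),\qquad f(\rho1)=(-2-q_\rho,1),$$
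where $q_\rho$ is the binary fraction $0.\rho1$. A string of length $N$ has no children if it satisfies $\varphi$, and otherwise has two children with zero features.

Suppose $w$ is a solution. The dummies outrank the target, so each beam from the level of the empty string to that of full assignments consists of the target, the dummies and one string. If the last string falsified $\varphi$, its two children and the dummies would displace the target. So $\varphi$ is satisfiable.

Conversely, let $\sigma$ satisfy $\varphi$ and take $w=(1,q_\sigma)$. All nonempty strings have negative scores. For a proper prefix $\rho$ of $\sigma$, we have $q_\sigma>q_\rho$ if the next bit is $1$ and $q_\sigma<q_\rho$ if it is $0$. The beam therefore follows $\sigma$, and the target survives. ∎

A *subclass* fixes $b$ or leaves it free, and for each of $n,d,c,t,m$ either imposes a positive constant upper bound or leaves it free.

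| Case | Restriction |
|---|---|
| T1 | $c=1$, or $b,c,d$ are constants with $c^d\le b$ |
| T2 | $c=2$ and $d=1$ |
| T3 | $b=t=1$ |
| T4 | $n$ and $d$ are constant, and so is $b$ or $c$ |
| T5 | $m=1$ |
| T6 | $m$ is constant, and either $b=1$ or $d$ is constant |

*Figure 2.* The tractable subclasses of breadth-first consistency.

**Theorem 5.** *With compact encodings allowed, a subclass is in P if it falls under a case of Figure 2, and is NP-complete otherwise.*

*Proof.* We use Theorems 1–4 of Xu and Fern (2007). These state that consistency is in NP, is in P for constant $b,n,d$, is in P for $b=t=1$, and is NP-hard for $n=d=t=1$.

*Tractable cases.* In T1 nothing is pruned, so $w$ is irrelevant. The same holds in T2 unless $b=1$, in which case each instance is independent of $w$ or imposes one strict or weak linear inequality. T3 is quoted above. So is T4, once we note that $b$ can be capped at $c^d$. In T5 it suffices to try $w\in\{-1,0,1\}$.

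In T6 only polynomially many nodes matter: the children of targets if $b=1$, and all nodes up to depth $d$ if $d$ is constant. The hyperplanes on which two of these nodes tie divide $\mathbb R^m$ into polynomially many faces, and the outcome is constant on each. A point of each face can be found by inserting the hyperplanes one at a time and using linear programming.

*Hard cases.* Suppose no case applies, so the subclass allows $c=2$ and $m=2$. If $m$ is constant, then $d$ is free and some $b\ge2$ is allowed, so Theorem 4 applies. Let $m$ be free. If $n$ and $d$ are constant, then $b$ and $c$ are free and the quoted hardness result applies.

It remains to treat subclasses in which $n$ or $d$ is free. If $b$ is free, set $b=2$. Since T1 and T2 fail, the subclass allows values with $c^d>b$. We use the tests of Theorem 2 for the margin condition $\max x>y_{(b)}$. They form separate instances if $n$ is free, and one chain otherwise.

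If $b\ge2$, take $x=(0)$ and $y=(2,\dots,2,-1)\in\mathbb R^b$, which has negative gap. Let $h\le d$ be least with $c^h\ge b+1$. Make the $b+1$ nodes of each test the leaves, all at depth $h$, of a tree with branching at most $c$. Its inner nodes have zero features, and the ancestors of the target leaf are targets. Inner levels have at most $c^{h-1}\le b$ nodes, so nothing is pruned there, and the tree is equivalent to the test.

If $b=1$, then $t=2$ is allowed because T3 fails. Take $x=(1,-2)$ and $y=(0)$. This suffices if $c=3$ is allowed. Otherwise $d=2$ is allowed. Replace a test with target features $\phi_1,\phi_2$ and non-target feature $\psi$ by two levels. The first has two targets, with features $\phi_1$ and $\phi_2$. The one with feature $\phi_r$ has a target child with feature $\phi_r$ and a non-target child with feature $\psi$. A target survives exactly when $\max_r w\cdot\phi_r>w\cdot\psi$, as in the test. ∎

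In particular, the values $c=6$, $t=3$ in Theorems 5 and 6 of Xu and Fern can be lowered to $c=3$, $t=2$ and to $c=t=2$ respectively. They cannot be lowered further unless P = NP.

## 4. Convergence of Online Updates

### 4.1. Convergence Under Positive Average Margin

LaSO-BR starts from $w=0$ and repeatedly searches each training instance. After a search error it adds the update vector to $w$, resets the beam to the target candidates, and continues. It stops when a full pass leaves $w$ unchanged. A constant learning rate only rescales $w$, so we take it to be one.

The next proof is the argument of Novikoff (1962), as used by Xu and Fern. We include it to show that it needs only the average margin.

**Theorem 6.** *If $w^*$ has average margin at least $\gamma>0$ on a dead-end free training set, then LaSO-BR stops with a solution after at most $(R\|w^*\|/\gamma)^2$ updates.*

*Proof.* An update vector is an average of feature differences, so $\|u\|\le R$. By Lemma 1, each update raises $\|w\|^2$ by at most $R^2$ and raises $w^*\cdot w$ by at least $\gamma$. After $K$ updates, $K\gamma\le\|w^*\|R\sqrt K$, which gives the bound. A pass containing an error strictly raises $w^*\cdot w$, so the final pass has no error. ∎

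Consequently, unless P = NP, every sound margin condition that permits efficient learning either guarantees convergence of LaSO-BR or has $\gamma_b(M)=0$.

### 4.2. A Counter Example at Zero

**Counter Example 1.** Let $m=1$ and $b=2$. The initial node has a target child with feature $0$ and two non-target children with features $1$ and $-1$. Ties are broken against the target. The vector $w^*=1$ is safe and has average margin $0$, so Theorem 1 applies. At $w=0$, however, the beam consists of the two non-targets and the update vector is $0$. LaSO-BR therefore stops without a solution.

## 5. Exact Beam Widths for Ambiguous Training Data

When good paths are missing from the training data, some non-targets may have to outscore the targets. The following definition records by how much, rank by rank.

**Definition 4 (Margin Profile).** Let $g_1\le g_2\le\cdots$ be real numbers. A vector has *margin profile* $g$ if, in every instance and at every depth $j\ge1$, the $r$-th best non-target reachable in $j$ steps scores at least $g_r$ below every node of $P_j$, for all $r$.

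A level margin $\gamma$ gives the constant profile $g_r=\gamma$. Negative entries describe ambiguity.

**Theorem 7.** *Fix a profile $g$ and a width $b$ with $g_b>0$, and let $G=g_1+\dots+g_b$. Consider dead-end free training sets on which some $w^*$ has profile $g$.*

1. *If $G>0$, LaSO-BR finds a solution within $(bR\|w^*\|/G)^2$ updates.*
2. *If $G\ge0$, CutAndRestrict finds a solution in time polynomial in the input size, independently of $g$ and $\|w^*\|$.*
3. *If $G<0$, finding a solution is NP-hard, even for $t=1$ and $c=b+1$, in each of the three cases of Theorem 2.*

*Proof.* Let $M$ consist of the patterns with $\min x-y_{(r)}\ge g_r$ for all $r$. This is a margin condition, and it is sound at width $b$ because $g_b>0$. Its gaps are at least $G/b$, with equality for $x=(0)$ and $y=(-g_1,\dots,-g_b)$.

Passing from a whole level to a subset cannot raise the $r$-th best non-target score or lower the least target score. So $w^*$ satisfies $M$, and the first two claims follow from Theorems 6 and 1.

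For the third, apply Theorem 2 to the pattern above. In a chain each level is a contested set, so a vector satisfying $M$ has profile $g$. ∎

A *beam margin* $(b',\delta_1,\delta_2)$ requires that at each depth all but at most $b'$ non-targets trail every target by at least $\delta_1$. Each exceptional node must trail every target by an amount in $[-\delta_2,\delta_1)$. This implies the profile whose first $b'$ entries are $-\delta_2$ and whose other entries are $\delta_1$. For $t=1$ the two notions are equivalent. When $b>b'$, this profile has $G/b=\delta_1(1-b^*/b)$, so the first part of Theorem 7 recovers Theorem 9 of Xu and Fern. The other two parts give the exact threshold.

**Corollary 1.** *Fix $\delta_1>0$, $\delta_2\ge0$ and integers $b>b'\ge0$, and let $b^*=(1+\delta_2/\delta_1)b'$. For dead-end free training sets with beam margin $(b',\delta_1,\delta_2)$, finding a solution at width $b$ takes polynomial time if $b\ge b^*$, and is NP-hard if $b<b^*$.*

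For example, with $b'=1$, width two is tractable when $\delta_2\le\delta_1$ and NP-hard for every fixed $\delta_2>\delta_1$. Counter Example 1 has beam margin $(1,1,1)$, so LaSO-BR itself does not reach the endpoint.

Profiles can justify much narrower beams than beam margins do. Suppose one non-target may lead the targets by $k$, another $k-1$ may tie with them, and the rest trail by $1$. The corresponding beam margin $(k,1,k)$ asks for $b>k^2+k$. By Theorem 7, the critical width is $2k$.

Theorem 3 also covers conditions under which only one target must score well. Suppose each contested set has at most $t$ targets, the best of which leads all non-targets by $\delta_1>0$, while none trails a non-target by more than $\delta_2\ge0$. This condition is sound at every width, and $\gamma_b=(\delta_1-(t-1)\delta_2)/t$ for every $b$. Learning is thus tractable at width one if $\delta_1\ge(t-1)\delta_2$, and is otherwise NP-hard at every fixed width.

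## 6. Summary

For linear ranking functions, breadth-first search and dead-end free data, the sign of the worst-case average margin decides whether a sound, symmetric, monotone margin condition gives a polynomial-time or an NP-hard learning problem. This turns the sufficient width of Xu and Fern into an exact computational threshold, which is attained by an algorithm whose running time does not depend on the size of the margin. We also classified every subclass of the consistency problem in six parameters. Our hardness results do not address nonlinear ranking functions, and we have not proved the corresponding dichotomy for best-first search.
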